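# Fast Newton Hard Thresholding Pursuit: Counterexamples and Short Proofs of Two Corrected Theorems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the main theorem of Chen and Gu on fast Newton hard thresholding pursuit is false as stated, so it has no proof at full strength. It fails with probability one on a noiseless least squares problem in dimension 15. We then give short proofs of two corrected theorems. The first concerns the original algorithm. It assumes Hessian bounds in all directions and for every component, and its statistical term is bounded through the $\ell_2$ norm of the gradient. The second keeps the sparse assumptions and the $\ell_\infty$ statistical term. It concerns a variant that thresholds inside the inner loop, and requires restricted smoothness of every component and a sufficiently large sparsity parameter. Both retain the published linear coefficient, loop lengths and success probability. Neither proof uses an inverse Hessian or matrix concentration.

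## KEYWORDS

Sparse Estimation; Hard Thresholding; Stochastic Newton Methods; Counterexamples

## 1 INTRODUCTION

When a model has more parameters than observations, sparsity can still make estimation possible. A common way to estimate a vector $\beta^*\in\mathbb R^d$ with at most $s^*$ nonzero entries is to solve

$$\min_\beta\ F(\beta)=\frac1n\sum_{k=1}^n f_k(\beta)\quad\text{subject to}\quad\|\beta\|_0\le s. \tag{1.1}$$

For this problem, Chen and Gu [4] introduced fast Newton hard thresholding pursuit (FNHTP). It approximates the Newton direction by a stochastic Neumann series and then keeps the $s$ largest coordinates. Their Theorem 5.5 asserts linear-quadratic convergence up to a statistical error, assuming control of the Hessians in sparse directions only.

The intermediate vectors of the series are dense, however, so those assumptions do not control them. In this paper, we refute the theorem and prove two replacements.

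- **The original algorithm (Theorem 5.1).** We impose the assumptions in all directions and bound every component Hessian by the identity. The claimed rate then holds with $\|\nabla F(\beta^*)\|_2$ in place of $\sqrt s\|\nabla F(\beta^*)\|_\infty$.
- **The sparse setting (Theorem 5.3).** We modify the inner loop so that it thresholds at each step. Suppose every component has sparse eigenvalues in $[\mu,L]$ and $s\ge16(L/\mu-1)^2s^*$. Under the remaining assumptions of [4], the claimed rate then holds with its $\ell_\infty$ statistical term.

In both results the linear coefficient is at most the published one, and the other constants grow by a factor less than two.

Section 2 discusses earlier work, and Section 3 gives the counterexamples. Section 4 describes the modified algorithm. The corrected theorems are stated in Section 5, applied in Section 6 and proved in Section 7. Section 8 concludes.

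**Notation.** Throughout, $1\le s^*\le s\le d$, $d\ge2$, $\tilde s=2s+s^*$ and $S^*=\operatorname{supp}(\beta^*)$. We write $e_\ell$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, $v_U$ for a restriction and $A_{UU}$ for a principal submatrix. The operator $\mathrm{HT}(v,s)$ keeps $s$ entries of largest magnitude, with ties broken arbitrarily. We use the norm

$$\|v\|_\star=\max_{|S|\le s}\|v_{S\cup S^*}\|_2\le\min\big\{\|v\|_2,\ \sqrt{s+s^*}\,\|v\|_\infty\big\}.$$

As in [4], let

$$\rho=\frac{\min\{s^*,d-s\}}{s-s^*+\min\{s^*,d-s\}},\qquad \alpha^2=1+\frac{\rho+\sqrt{(4+\rho)\rho}}2,$$

with $\rho=0$ if $s=d$. Since $\alpha=(\sqrt\rho+\sqrt{\rho+4})/2$ and $\rho\le s^*/s$, we have $1\le\alpha<1.62$ and $\alpha\le1+\sqrt{s^*/s}$. At iteration $t$ we abbreviate

$$\Delta=\beta^{(t)}-\beta^*,\qquad H=\nabla^2F(\beta^{(t)}),\qquad H_k=\nabla^2f_k(\beta^{(t)}),\qquad \xi=\nabla F(\beta^*).$$

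## 2 RELATED WORK

**First-order Methods:** Iterative hard thresholding was analyzed by Blumensath and Davies [2]. Jain, Tewari and Kar [6] handled arbitrary restricted condition numbers by taking $s$ of order $(L/\mu)^2s^*$, as we do. The sharp expansion factor $\alpha$ is due to Shen and Li [11], and our Lemma 7.1 is their result. Its proof combines their counting step with the inequality used by Zhao and Luo [13] for $s=s^*$, and ends with a $2\times2$ eigenvalue. The contraction step in Section 7.2 is also the usual one from this literature.

**Second-order Methods:** The Neumann estimator comes from Agarwal, Bullins and Hazan [1], and Mutný [9] analyzed a version without averaging. Both assume Hessian bounds in all directions. Erdogdu and Montanari [5] proved composite rates for subsampled Newton methods. Yuan and Liu [12] proposed minimizing a quadratic model under the sparsity constraint, and our Algorithm 2 is a subsampled form of that idea. Zhou, Xiu and Qi [14] proved quadratic convergence for a different method, which takes Newton steps on a selected support.

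The proceedings version of [4] contains no proof, and we have not seen the longer version it mentions. We know of no earlier correction. The closest complete argument we know combines [1] with [11]. It compares the estimator with the exact inverse Hessian by matrix concentration. We only concentrate its action on one vector, an idea also present in the iterative Hessian sketch [10]. The probabilistic techniques we use, bounded differences and symmetrization, are classical [3, 7, 8].

## 3 ILLUSTRATIVE COUNTEREXAMPLES

We first recall the algorithm, assumptions and claim of [4].

**Algorithm 1 (FNHTP, one iteration from an $s$-sparse $\beta^{(t)}$).**

1. Run $K_1$ independent chains. Each starts from $g=\nabla F(\beta^{(t)})$ and performs $K_2$ updates $g\leftarrow\nabla F(\beta^{(t)})+(I-H_k)g$, with a fresh uniform $k\in\{1,\dots,n\}$ each time.
2. Let $\bar g$ be the average of their outputs.
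3. Set $\beta^{(t+0.5)}=\beta^{(t)}-\bar g$ and $\beta^{(t+1)}=\mathrm{HT}(\beta^{(t+0.5)},s)$.

Chain $i$ outputs $M_i\nabla F(\beta^{(t)})$, where $M_i$ is obtained from $I$ by the updates $M\leftarrow I+(I-H_k)M$. We write $\bar M=K_1^{-1}\sum_iM_i$ and $K=K_2+1$.

**Assumption 3.1 (at level $m$).** The $f_k$ are twice continuously differentiable, and $0<\mu\le L\le1$. For every index set $U$ with $|U|\le m$:

- (a) $[\nabla^2F(\beta)]_{UU}\preceq LI$ for all $\beta$;
- (b) $[\nabla^2f_k(\beta)]_{UU}\succeq\mu I$ for all $\beta$ and $k$;
- (c) $\|[\nabla^2F(\beta)-\nabla^2F(\beta')]_{UU}\|_2\le\gamma\|\beta-\beta'\|_2$ for all $\beta,\beta'$ supported in $U$.

At level $\tilde s$, these are Assumptions 5.2–5.4 of [4] in Hessian form. Let $\kappa\ge1$ be the restricted condition number of $\nabla^2F$ at that level, and set

$$\psi_1=\alpha L\Big(\frac4\mu\sqrt{\frac{\log d}{3K_1}}+\frac1{16}\Big).$$

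**Claim 3.2 (Theorem 5.5 of [4]).** *Let Assumption 3.1 hold at level $\tilde s$, with $K_1\ge\frac{16}3\log d$ and $K_2\ge\log(16/\mu)/\mu-1$. Then, with probability at least $1-2/d$, Algorithm 1 satisfies*

$$\|\beta^{(t+1)}-\beta^*\|_2\le\psi_1\|\Delta\|_2+\frac{\kappa\gamma}{2\mu}\|\Delta\|_2^2+\frac{\alpha\sqrt s}\mu\|\xi\|_\infty. \tag{3.1}$$

The printed statement omits (b), but needs it to define $\mu$. Every example below satisfies (a), (b) and (c) at level $\tilde s$, with $L=1$ and $\gamma=0$. We take $\beta^{(t)}$ to be the initial point.

In the first three examples, $\mu=1/2$ and all components equal the same quadratic $F$. The algorithm is then deterministic, $K\ge2\log32$ forces $K\ge7$, and

$$\beta^{(t+0.5)}-\beta^*=(I-H)^K\Delta-\bar M\xi,\qquad \bar M=\sum_{j=0}^{K-1}(I-H)^j. \tag{3.2}$$

**Example 3.3 (Divergence).** Take $s=s^*=1$, $d=15$ and

$$F(\beta)=\tfrac12(\beta-\beta^*)^\top H(\beta-\beta^*),\qquad H=\tfrac12I+\tfrac16\mathbf 1\mathbf 1^\top.$$

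Every $3\times3$ principal submatrix of $H$ has eigenvalues $\frac12,\frac12,1$, so the assumptions hold. Let $\beta^*=e_1$ and $\Delta=\delta e_1$, with any $\delta>0$. Since $\xi=0$, the right side of (3.1) is at most $\alpha(2+\frac1{16})\delta<4\delta$.

However, $I-H$ has eigenvalue $-2$ on $\mathbf 1$ and $\frac12$ on its orthogonal complement. Therefore

$$(I-H)^Ke_1=2^{-K}\Big(e_1+\frac{(-4)^K-1}{15}\mathbf 1\Big).$$

For $K\ge7$, every entry has magnitude at least $(2^K-2^{4-K})/15>8$. Whichever coordinate is kept, $\|\beta^{(t+1)}-\beta^*\|_2>8\delta$. **Thus Claim 3.2 fails with probability one, for all admissible $K_1,K_2$, from points arbitrarily close to $\beta^*$.**

Enlarging $s$ does not help. For $H=\frac12I+\frac1{2\tilde s}\mathbf 1\mathbf 1^\top$, the fraction above becomes $((1-d/\tilde s)^K-1)/d$, which is unbounded as $d$ grows.

The other examples show that requiring $\|H\|_2\le1$ is not enough to repair the claim.

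**Example 3.4 (A singular Hessian).** In Example 3.3, take instead $d=6$ and $H=I-\frac16\mathbf 1\mathbf 1^\top$. Now $0\preceq H\preceq I$, and the $3\times3$ principal submatrices have eigenvalues $\frac12,1,1$. By (3.2), $\beta^{(t+0.5)}=e_1+\frac\delta6\mathbf 1$, so the new error is $\delta/6$. This violates (3.1) for large $K_1$, because $\psi_1\to\alpha/16<1/6$.

**Example 3.5 (The statistical term).** Let $d\ge170s$, $u=(0,1,\dots,1)^\top/\sqrt{d-1}$, $\beta^{(t)}=\beta^*=2e_1$ and

$$F(\beta)=\tfrac12(\beta-\beta^*)^\top H(\beta-\beta^*)-u^\top\beta,\qquad H=\tfrac34I-\tfrac14(e_1u^\top+ue_1^\top).$$

Here $\frac12I\preceq H\preceq I$, so Assumption 3.1 holds even at level $d$. We have $\beta^{(t+0.5)}=2e_1+\bar Mu$ and $\|\bar Mu\|_2\le2$. As $I-H$ and $u$ have nonnegative entries, $(\bar Mu)_1\ge((I-H)u)_1=\frac14$. The first coordinate is therefore kept, and the new error is at least $\frac14$. The right side of (3.1) is $2\alpha\sqrt{s/(d-1)}<\frac14$.

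**Example 3.6 (One steep component).** Let $d\ge3$ and $f_k(\beta)=\frac{c_k}2\|\beta\|_2^2$, where $c_1=(3n+1)/4$ and $c_k=1/4$ otherwise. Then $H=I$, and Assumption 3.1 holds at level $d$ with $\mu=1/4$. Take $\beta^*=0$ and $\beta^{(t)}=e_1$, and fix admissible $K_1,K_2$ with $\psi_1<2$. With probability $(1-1/n)^{K_1K_2}$, the first component is never sampled, and the new error is $3-4(3/4)^K>2$. This probability tends to one as $n\to\infty$.

## 4 THE PROPOSED ALGORITHM

To use assumptions on sparse directions, we keep the inner iterates sparse. In the variable $z=\beta^{(t)}-g$, the inner update of Algorithm 1 reads

$$z\leftarrow z-\big[\nabla F(\beta^{(t)})+H_k(z-\beta^{(t)})\big].$$

This is a gradient step on a sampled quadratic model. We average the sampled Hessians first, use the step size $\eta=2/(L+\mu)$, and threshold after every step.

**Algorithm 2 (one iteration from an $s$-sparse $\beta^{(t)}$).**

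1. Draw $k_1,\dots,k_{K_1}$ independently and uniformly, and let $\widehat H=K_1^{-1}\sum_iH_{k_i}$.
2. Starting from $z_0=\beta^{(t)}$, compute for $j=0,\dots,K_2$
$$z_{j+1}=\mathrm{HT}\Big(z_j-\eta\big[\nabla F(\beta^{(t)})+\widehat H(z_j-\beta^{(t)})\big],\,s\Big).$$
3. Set $\beta^{(t+1)}=z_{K_2+1}$.

The matrix $\widehat H$ need not be formed, and the product at $j=0$ is zero. An iteration thus uses one full gradient and $K_1K_2$ component Hessian-vector products, as in Algorithm 1. The additional thresholding costs $O(K_2d)$.

## 5 MAIN THEORY

Both theorems allow any $K_1\ge1$. Probabilities refer to the samples of iteration $t$, conditionally on the data and on $\beta^{(t)}$. We begin with the original algorithm.

**Theorem 5.1.** *Let Assumption 3.1 hold at level $d$, and suppose $\nabla^2f_k(\beta)\preceq I$ for all $k$ and $\beta$. If $K_2\ge\log(16/\mu)/\mu-1$, then with probability at least $1-2/d$, Algorithm 1 satisfies*

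$$\|\beta^{(t+1)}-\beta^*\|_2\le\psi_1\|\Delta\|_2+\frac{\alpha\gamma}{2\mu}\|\Delta\|_2^2+\alpha\|\bar M\xi\|_\star. \tag{5.1}$$

*The last term is always at most $(\alpha/\mu)\|\xi\|_2$.*

**Remark 5.2.** Examples 3.3 and 3.4 show that neither the upper nor the lower Hessian bounds can be confined to sparse directions. Example 3.6 shows that the upper bound on the components cannot be dropped. Example 3.5 shows that the last term cannot be replaced by the one in (3.1). The quadratic coefficient has $\alpha$ where (3.1) has $\kappa$. It is no larger when $\kappa\ge\alpha$, and larger by a factor below $1.62$ otherwise.

The second theorem involves sparse directions only.

**Theorem 5.3.** *Let Assumption 3.1 hold at level $\tilde s$, and suppose*

$$[\nabla^2f_k(\beta)]_{UU}\preceq LI\quad\text{for all }k,\ \beta\text{ and }|U|\le\tilde s. \tag{5.2}$$

*If $s\ge16(L/\mu-1)^2s^*$ and $K_2\ge\log(16/\mu)/\mu-1$, then with probability at least $1-2/d$, Algorithm 2 satisfies*

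$$\|\beta^{(t+1)}-\beta^*\|_2\le\frac{\psi_1}\alpha\|\Delta\|_2+\frac{8\alpha}{7\mu}\Big(\frac\gamma2\|\Delta\|_2^2+\sqrt{s+s^*}\,\|\xi\|_\infty\Big). \tag{5.3}$$

With some room in the sparsity level, the modified algorithm satisfies the published inequality with exactly its constants.

**Corollary 5.4.** *Assume the conditions of Theorem 5.3 and $\kappa\ge2$. Suppose $s'$ is an integer with $\max\{1,16(L/\mu-1)^2\}s^*\le s'\le s/7$. Then Algorithm 2, run at sparsity $s'$, satisfies (3.1) with probability at least $1-2/d$.*

*Proof.* Apply Theorem 5.3 at sparsity $s'$, and let $\alpha'$ be the corresponding factor. The ratio $\psi_1/\alpha$ does not depend on the sparsity. Moreover, $8\alpha'/7<1.86<\kappa$ and $1.86\sqrt{s'+s^*}\le1.86\sqrt{2s/7}<\sqrt s$. ∎

## 6 IMPLICATIONS FOR SPARSE LINEAR REGRESSION

Let $y=X\beta^*+\epsilon$, with a fixed design $X\in\mathbb R^{N\times d}$. Let $F(\beta)=\|X\beta-y\|_2^2/(2N)$, with mini-batch square losses as components. Assume $\mathbb P(|v^\top\epsilon|>x)\le2e^{-x^2/(2\sigma^2)}$ for all unit vectors $v$ and all $x>0$.

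**Corollary 6.1.** *Under the conditions of Theorem 5.1 or Theorem 5.3, the corresponding bound holds with probability at least $1-4/d$ when its term in $\xi$ is replaced by*

$$\frac{3\alpha\sigma}\mu\sqrt{\frac{(s+s^*)\log d}N}.$$

*Proof.* Here $\xi=-X^\top\epsilon/N$. Suppose a $d\times d$ matrix $A$ is independent of $\epsilon$ and the columns of $XA^\top$ have norm at most $c\sqrt N$. A union bound gives $\|A\xi\|_\infty\le2c\sigma\sqrt{\log d/N}$ with probability at least $1-2/d$.

For Theorem 5.3, take $A=I$ and $c=1$, as (a) permits. For Theorem 5.1, take $A=\bar M$ and $c=1/\mu$. Indeed, $\bar M$ depends only on $X$ and the sampled indices, $\|X\|_2\le\sqrt N$, and $\|\bar M\|_2\le1/\mu$ by Section 7.1. ∎

Both algorithms thus have the statistical rate stated in [4] when $s=O(s^*)$. The conditions of Theorem 5.1 force every mini-batch to have rank $d$, so only Theorem 5.3 covers $N<d$.

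## 7 PROOF OF THE MAIN THEORY

The two proofs share a thresholding bound and two elementary estimates.

**Lemma 7.1 (Shen and Li [11]).** *For every $v\in\mathbb R^d$, $\|\mathrm{HT}(v,s)-\beta^*\|_2\le\alpha\|v-\beta^*\|_\star$.*

*Proof.* Let $S$ be the set of $s$ retained indices, $A=S^*\setminus S$ and $B=S\setminus S^*$. Put $x=\|(v-\beta^*)_S\|_2$ and $y=\|(v-\beta^*)_A\|_2$.

Since $|A|\le\min\{s^*,d-s\}$ and $|B|\ge s-s^*+|A|$, we have $|A|\le\rho|B|$. No entry of $v$ on $A$ exceeds an entry on $B$ in magnitude, and $\beta^*_B=0$. Hence $\|v_A\|_2\le\sqrt\rho\,\|v_B\|_2\le\sqrt\rho\,x$, and

$$\|\mathrm{HT}(v,s)-\beta^*\|_2^2=x^2+\|\beta^*_A\|_2^2\le x^2+(\sqrt\rho\,x+y)^2.$$

This quadratic form in $(x,y)$ has trace $2+\rho$ and determinant $1$, so its largest eigenvalue is $\alpha^2$. Finally, $x^2+y^2\le\|v-\beta^*\|_\star^2$. ∎

Next, Taylor's formula gives

$$\nabla F(\beta^{(t)})=H\Delta+r+\xi,\qquad r=\int_0^1\big[\nabla^2F(\beta^*+\tau\Delta)-H\big]\Delta\,d\tau.$$

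If (c) holds at level $m$, then every $U\supseteq S^*\cup\operatorname{supp}(\beta^{(t)})$ with $|U|\le m$ satisfies

$$\|r_U\|_2\le\int_0^1\gamma(1-\tau)\|\Delta\|_2^2\,d\tau=\frac\gamma2\|\Delta\|_2^2. \tag{7.1}$$

Also, the condition on $K_2$ gives

$$e^{-\mu K}\le\mu/16\le L/16. \tag{7.2}$$

### 7.1 Proof of Theorem 5.1

We use McDiarmid's inequality [8]. If $Z$ is a function of $K_1$ independent variables, and changing any one of them changes $Z$ by at most $c>0$, then $\mathbb P(Z>\mathbb EZ+x)\le\exp(-2x^2/(K_1c^2))$ for $x\ge0$.

Since $\|I-H_k\|_2\le1-\mu$ and $1+(1-\mu)/\mu=1/\mu$, induction along a chain gives $\|M_i\|_2\le1/\mu$. Hence $\|\bar M\|_2\le1/\mu$, which proves the last assertion of the theorem.

By independence of the samples, $\mathbb E\bar M=\sum_{j<K}(I-H)^j$, so $I-(\mathbb E\bar M)H=(I-H)^K$. Substituting this into $\beta^{(t+0.5)}-\beta^*=\Delta-\bar M(H\Delta+r+\xi)$ yields

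$$\beta^{(t+0.5)}-\beta^*=(I-H)^K\Delta-(\bar M-\mathbb E\bar M)H\Delta-\bar Mr-\bar M\xi. \tag{7.3}$$

The first term has Euclidean norm at most $L\|\Delta\|_2/16$ by (7.2). The third has norm at most $\gamma\|\Delta\|_2^2/(2\mu)$ by (7.1).

Let $Z$ be the norm of the second term. The vectors $M_iH\Delta$ are independent, with norm at most $R=L\|\Delta\|_2/\mu$. Thus $(\mathbb EZ)^2\le\mathbb EZ^2\le R^2/K_1$, and changing one chain changes $Z$ by at most $2R/K_1$. With probability at least $1-2/d$,

$$Z\le\frac{R\big(1+\sqrt{2\log(d/2)}\big)}{\sqrt{K_1}}\le4R\sqrt{\frac{\log d}{3K_1}},$$

where we used $(1+\sqrt{2\log(d/2)})^2\le2+4\log(d/2)\le4\log d$. Lemma 7.1 and the triangle inequality in (7.3) now give (5.1). ∎

### 7.2 Proof of Theorem 5.3

The inner supports now depend on the sample, so we need concentration in $\|\cdot\|_\star$. A union bound over supports would cost a factor of order $\sqrt s$. Symmetrization avoids this cost.

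**Lemma 7.2.** *Let $v_1,\dots,v_{K_1}$ be independent random vectors with $\|v_i\|_\star\le R$, and let $\bar v$ be their average. With probability at least $1-2/d$,*

$$\|\bar v-\mathbb E\bar v\|_\star\le4R\sqrt{\log d/K_1}.$$

*Proof.* We may assume $R>0$. Let $a_i=v_i-v_i'$, where the $v_i'$ are independent copies, and let $\zeta_i$ be independent uniform signs. For each coordinate $\ell$, put

$$b_\ell=\Big(\sum_ia_{i\ell}^2\Big)^{1/2},\qquad W_\ell=\frac1{b_\ell}\sum_i\zeta_ia_{i\ell},$$

with $W_\ell=0$ if $b_\ell=0$. For $|S|\le s$, we have $\sum_{\ell\in S\cup S^*}b_\ell^2\le\sum_i\|a_i\|_\star^2\le4K_1R^2$. Consequently,

$$\Big\|\sum_i\zeta_ia_i\Big\|_\star\le2R\sqrt{K_1}\,\max_\ell|W_\ell|.$$

Conditioning on the $a_i$ and using $\cosh x\le e^{x^2/2}$ gives $\mathbb Ee^{\pm\lambda W_\ell}\le e^{\lambda^2/2}$. Set $Y=\sqrt{K_1}\,\|\bar v-\mathbb E\bar v\|_\star/(2R)$. For $\lambda>0$, Jensen's inequality over the copies and the symmetry of the $a_i$ give

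$$\mathbb Ee^{\lambda Y}\le\mathbb E\exp\Big(\frac{\lambda\|\sum_i\zeta_ia_i\|_\star}{2R\sqrt{K_1}}\Big)\le\mathbb Ee^{\lambda\max_\ell|W_\ell|}\le2d\,e^{\lambda^2/2}.$$

Markov's inequality with $\lambda=2\sqrt{\log d}$ yields $\mathbb P(Y>\lambda)\le2/d$. ∎

*Proof of Theorem 5.3.* Put $\theta=(L-\mu)/(L+\mu)$. If $z$ is $s$-sparse and $|S|\le s$, then $U=S\cup S^*\cup\operatorname{supp}(z)$ has at most $\tilde s$ elements. By (b) and (5.2), $\|[I-\eta H_k]_{UU}\|_2\le\theta$. Therefore

$$\|(I-\eta H_k)(z-\beta^*)\|_\star\le\theta\|z-\beta^*\|_2. \tag{7.4}$$

By averaging, (7.4) also holds for $\widehat H$. The same sets $U$, with $z=\beta^{(t)}$, give $\|r\|_\star\le\frac\gamma2\|\Delta\|_2^2$ in (7.1).

Let $w=(\widehat H-H)\Delta-r-\xi$. The vector thresholded at inner step $j$ is $\beta^*+(I-\eta\widehat H)(z_j-\beta^*)+\eta w$. Lemma 7.1 and (7.4) give

$$\|z_{j+1}-\beta^*\|_2\le q\|z_j-\beta^*\|_2+\alpha\eta\|w\|_\star,\qquad q=\alpha\theta. \tag{7.5}$$

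The condition on $s$ implies $(\alpha-1)(L-\mu)\le\mu/4$, that is, $\alpha(L-\mu)\le L-3\mu/4$. Since $L\le1$, it follows that

$$1-q\ge\frac78\eta\mu,\qquad q\le\frac{1-3\mu/4}{1+\mu}\le e^{-\mu}.$$

The last step uses $(1+\mu)e^{-\mu}=1-\int_0^\mu xe^{-x}dx\ge1-\mu^2/2$. Iterating (7.5) $K$ times and applying (7.2), we obtain

$$\|\beta^{(t+1)}-\beta^*\|_2\le\frac L{16}\|\Delta\|_2+\frac{8\alpha}{7\mu}\Big(\|(\widehat H-H)\Delta\|_\star+\frac\gamma2\|\Delta\|_2^2+\sqrt{s+s^*}\,\|\xi\|_\infty\Big).$$

Finally, apply Lemma 7.2 to $v_i=(I-\eta H_{k_i})\Delta$, with $R=\theta\|\Delta\|_2$ by (7.4). As $\theta/\eta=(L-\mu)/2$, with probability at least $1-2/d$,

$$\|(\widehat H-H)\Delta\|_\star\le2(L-\mu)\sqrt{\log d/K_1}\;\|\Delta\|_2.$$

Since $\alpha(L-\mu)\le L$ and $16/7<4/\sqrt3$, the total coefficient of $\|\Delta\|_2$ is at most $\psi_1/\alpha$. This proves (5.3). ∎

## 8 CONCLUSIONS

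The published guarantee for FNHTP is false, because sparse eigenvalue bounds do not control a dense Neumann series. With Hessian bounds in all directions and for all components, a corrected guarantee follows from the identity (7.3), a scalar concentration inequality and the thresholding lemma. In the sparse setting, thresholding inside the inner loop recovers the claimed rate at the same order of cost, provided the components satisfy restricted smoothness and $s\ge16(L/\mu-1)^2s^*$. Our counterexamples concern the theorem and make no claim about the experiments in [4].
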